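\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pb}{\bar P}
\newcommand{\Ph}{\widehat P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\disc}{\operatorname{disc}}
\begin{document}

\begin{center}
{\Large\textbf{Optimal kernels for the $k$-sample problem:\\[2mm]
discrepancy determines the minimax rate}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We consider testing the equality of $k$ distributions on a metric space from $m$ observations of each, with heterogeneity measured by the distance $\sup_{f\in\F}|Pf-Qf|$. For every class $\F$ of Vapnik--Chervonenkis type and all $m\ge k$, we prove that the minimax separation is
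\[
m^{-1/2}\max_{n\le k}\,(nk)^{-1/4}\disc(n)
\]
up to powers of $\log k$, where $\disc(n)$ is the combinatorial discrepancy of $\F$ on $n$ points. Nothing is assumed about the distributions. The rate is attained by a test built on kernel Fisher discriminants, with kernels given by semidefinite programs. When likelihood ratios are bounded, we also determine the rate for $m$ as small as $\log k$, and show that for such small samples a kernel test is nearly optimal for \emph{every} bounded integral probability metric. On the real line the proposed test beats the $k$-sample Kolmogorov--Smirnov test by a factor $k^{1/4-o(1)}$, in the Kolmogorov distance itself.

\section{Introduction}
\noindent The $k$-sample problem asks whether $k$ independent samples share one distribution. For real observations, the standard answers are Kiefer's versions of the Kolmogorov--Smirnov and Cram\'er--von Mises tests \cite{kiefer}, the Anderson--Darling test of \cite{ss} and the likelihood ratio tests of \cite{zw}. On other spaces one usually turns to kernels, through the Fisher discriminant \cite{hbm} or the maximum mean discrepancy \cite{gretton}. Balogoun, Nkiet and Ogouyandjou \cite{bno} carried the kernel Fisher discriminant over to $k$ samples on a metric space, and reported simulations in which it beats the tests of \cite{zw}. Their work raises a basic question. Are kernel tests the best tests for the $k$-sample problem, and if so, with which kernel?

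For the comparison to be fair, the distance between distributions must be chosen first, without reference to a kernel. Existing results on optimality concern particular distances. For two samples, kernel tests are minimax over Sobolev classes \cite{ly} and over smoothness classes defined by the kernel \cite{hsl}. For many samples, Zhan and Hart \cite{zh} studied the local power of a test based on density estimators, and Kim \cite{kim} proved minimaxity against sparse alternatives for a test based on a given kernel. Total variation on a finite set is treated in \cite{lrr,dk}. General distances $\sup_{f\in\F}|Pf-Qf|$ are studied in \cite{bdf}, where testing one distribution against a reference is related to the Rademacher complexity and the VC dimension of $\F$. We know of no earlier result that gives the dependence on $k$ for each class $\F$.

We obtain such a result here. The dependence on $k$ is governed by the smallest kernel whose unit ball contains $\F$ on $n\le k$ points. By a theorem of Matou\v sek, Nikolov and Talwar \cite{mnt}, this is the combinatorial discrepancy of $\F$ up to logarithms. Theorems of discrepancy theory thus become minimax theorems for the $k$-sample problem. For example, in $\R^d$ with $d\ge2$, having $k$ samples improves the classical rate $m^{-1/2}$ by the factor $k^{-1/4}$ for axis-parallel boxes, and by $k^{-1/(2d)}$ for half-spaces, balls and ellipsoids.

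Section 2 introduces the complexity measures and the known results that we use. Section 3 describes the test and states the main theorems. Section 4 works out examples and makes a comparison with the Kolmogorov--Smirnov test. The proofs are in Section 5.

\section{Preliminary notions}
\noindent Let $\X$ be a metric space with its Borel $\sigma$-field and let $\F$ be a countable class of measurable functions. Sets are identified with their indicators, and geometric classes are taken with rational parameters. For a signed measure $\mu$ we write $\mu f=\int f\,d\mu$ and $\|\mu\|_\F=\sup_{f\in\F}|\mu f|$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the order of symmetric matrices. We use two assumptions.

\medskip
\noindent$(\mathscr A_1)$: the functions in $\F$ take values in $[0,1]$, and $\sup_{f,x,y}(f(x)-f(y))=1$.

\medskip
\noindent$(\mathscr A_2)$: there is $V\ge1$ such that, for every finitely supported probability $Q$ and every $\delta\in(0,1]$, $\F$ contains a $\delta$-net for $L^2(Q)$ with at most $(2/\delta)^V$ elements.

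\medskip
\noindent The first is a normalization. The second says that $\F$ is of VC type. It holds for every VC class of sets and every VC subgraph class, with $V$ proportional to the VC dimension \cite[Section 3.6]{gn}.

Given $x_1,\dots,x_n\in\X$, put $y_f=(f(x_i))_{i\le n}$. A kernel on these points is a positive semi-definite matrix $K$, and $y_f$ belongs to the unit ball of its reproducing kernel Hilbert space exactly when $y_fy_f^T\preceq K$. Define
\begin{align*}
\Gamma(n)^2&=\sup_{x_1,\dots,x_n}\ \min\Big\{\max_iK_{ii}\ :\ y_fy_f^T\preceq K\text{ for all }f\in\F\Big\},\\
\disc(n)&=\max_{n'\le n}\ \sup_{x_1,\dots,x_{n'}}\ \min_{\sigma\in\{-1,1\}^{n'}}\ \sup_{f\in\F}\Big|\sum_i\sigma_if(x_i)\Big|.
\end{align*}
The function $\Gamma$ is nondecreasing, and $1\le\Gamma(n)\le\sqrt n$ under $(\mathscr A_1)$. The factorization norm $\gamma_2(A)$ of a matrix is the least value of $\max_i|\phi_i|$ over all representations $A_{fi}=\ip{v_f}{\phi_i}$ with $|v_f|\le1$. By compactness, $\Gamma(n)$ is the supremum of $\gamma_2$ over the finite matrices $(f(x_i))$ with at most $n$ columns.

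Throughout, an error level $\alpha\in(0,1/4]$ is fixed. The letters $c,C,C_0,\dots$ denote positive constants depending at most on $\alpha$. We use four known results.

\medskip
\noindent\textbf{(F1)} \cite[Theorem 9]{lss}. The norm $\gamma_2(A)$ is the maximum, over probability vectors $\pi$ and $p$, of the sum of the singular values of $(\pi_f^{1/2}A_{fi}\,p_i^{1/2})$.

\medskip
\noindent\textbf{(F2)} \cite{mnt}. If a real $q\times n$ matrix $A$ has hereditary discrepancy $h$, then $\gamma_2(A)\le Ch\log(2n)$ and $h\le C\gamma_2(A)\sqrt{\log(2q)}$. Under $(\mathscr A_1)$ and $(\mathscr A_2)$, applying the second inequality to an $n^{-3/2}$-net, this gives
\begin{equation}\label{mnt}
\frac{c\,\Gamma(n)}{\log(2n)}\le\disc(n)\le C\,\Gamma(n)\sqrt{V\log(2n)}.
\end{equation}

\noindent\textbf{(F3)} (Talagrand's inequality with the local entropy bound, \cite[Sections 3.3 and 3.5]{gn}). Let a countable class of functions $h$ with $|h|\le1$ have uniform $L^2$ covering numbers at most $(A/\delta)^V$, where $A\ge2$. Let $\Ph$ be the empirical measure of $b$ independent draws from $P$. For $\sigma\in(0,1]$, $t>0$ and $z=V\log(A/\sigma)+t$, with probability at least $1-e^{-t}$,
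\[
\sup\{|\Ph h-Ph|:Ph^2\le\sigma^2\}\le C\big(\sigma\sqrt{z/b}+z/b\big).
\]

\noindent\textbf{(F4)} (Matrix Chernoff inequality, \cite{tropp}). Let $S$ be a sum of independent positive semi-definite $D\times D$ matrices of norm at most $\beta$, with $\E S=I$. Then $I/2\preceq S\preceq2I$ with probability at least $1-2De^{-1/(8\beta)}$.

\section{The $k$-sample problem}
\noindent We observe $k\ge2$ independent samples, the $j$-th consisting of $m$ independent draws from $P_j$. The null hypothesis is $\mathscr H_0:P_1=\dots=P_k$, the common distribution being unknown and arbitrary. With $\Pb=k^{-1}\sum_jP_j$, heterogeneity is measured by
\[
H=\Big(\frac1k\sum_{j=1}^k\|P_j-\Pb\|_\F^2\Big)^{1/2}.
\]
The minimax separation $\varepsilon^*(k,m)$ is the infimum of those $\varepsilon$ for which some test, possibly randomized, has level $\alpha$ under $\mathscr H_0$ and power at least $1-\alpha$ whenever $H\ge\varepsilon$. Note that $\varepsilon^*\le1$.

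\subsection{Test statistic}\label{test}
Assume $(\mathscr A_1)$, $(\mathscr A_2)$ and $m\ge k\ge14$. Cut seven disjoint blocks of size $b=\lfloor m/7\rfloor$ out of each sample. Put $\ell=\log k$, let $L$ be the largest integer with $2^L\le k/7$, and write
\[
N_l=2^l,\qquad w_l=\Gamma(N_l)^2/N_l\qquad(0\le l\le L).
\]

\noindent\textit{The kernels.} To an $n$-tuple of points attach the first rational positive definite matrix $K$, in a fixed enumeration, such that $K_{ii}\le2\Gamma(n)^2$ and $y_fy_f^T\preceq K$ for all $i$ and $f$. Set
\begin{equation}\label{M}
M=2\Gamma(n)^2\big(K+2\Gamma(n)^2I\big)^{-1}.
\end{equation}
Given $z\in\X^{n-1}$ and $x\in\X$, insert $x$ into $z$ at position $i$, and form the vector $(-M_{ii'}/M_{ii})_{i'\ne i}$ for the resulting tuple. Let $a_n(z,x)\in\R^{n-1}$ be the average of these vectors over $i=1,\dots,n$.

For $1\le i<N_L$, choose one of the samples uniformly at random and let $Z_i$ be the $i$-th observation of its first block. The $Z_i$ are independent with law $\Pb$. Put $a^{(l)}(x)=a_{N_l}((Z_i)_{i<N_l},x)$. Padding $a^{(l-1)}$ with zeros, define the feature maps
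\[
\psi_l=\sqrt{N_l}\,\big(a^{(l)}-a^{(l-1)}\big),\qquad 1\le l\le L.
\]

\noindent\textit{The Fisher discriminants.} Let $\widehat W_l$ be the average of $\psi_l\psi_l^T$ over the second blocks of all samples, and let
\[
\phi_l=\big(\widehat W_l+C_0\ell w_lI\big)^{-1/2}\psi_l.
\]
For $t=1,\dots,4$, let $\xi_{jt}$ be $\sqrt b$ times the mean of $\phi_l$ over block $t+2$ of sample $j$. With $\bar\xi=k^{-1}\sum_j\xi_{j3}$, define
\begin{equation}\label{TU}
T_l=\sum_{j=1}^k\ip{\xi_{j1}-\bar\xi}{\xi_{j2}-\bar\xi},\qquad
U_l=\sum_{j=1}^k\ip{\xi_{j1}-\xi_{j2}}{\xi_{j3}-\xi_{j4}}^2.
\end{equation}
The $l$-th Fisher test rejects if $T_l>8\sigma_l/\eta$ or $U_l>8\sigma_l^2/\eta$, where
\[
\eta=\alpha/(2L),\qquad \kappa_l=C_2VN_l,\qquad\sigma_l=\sqrt{k\kappa_l}+\kappa_l.
\]

\noindent\textit{The moment test.} Put $f^{(l)}(x)=\sum_{i<N_l}a_i^{(l)}(x)f(Z_i)$, so that $f^{(0)}=0$, and put $r_f=f-f^{(L)}$. Let
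\[
\mathcal G=\Big\{\frac{r_f}{3\Gamma(N_L)}:f\in\F\Big\}\cup\Big\{\frac{\sqrt\ell\,|\phi_l|}{N_l}:1\le l\le L\Big\}.
\]
Let $\Ph_j$ be the empirical measure of the seventh block of sample $j$, and let $\lambda=V\ell$. The moment test accepts if, for all $j,j'$ and all $h\in\mathcal G$,
\begin{equation}\label{mom}
\Ph_jh^2\le C_1\Big(\Ph_{j'}h^2+\frac\lambda k\Big),\qquad
|\Ph_jh-\Ph_{j'}h|\le C_1\bigg(\sqrt{\frac{\lambda\Ph_jh^2}{b}}+\frac{\lambda}{\sqrt{kb}}\bigg).
\end{equation}
We reject $\mathscr H_0$ when the moment test or one of the Fisher tests rejects. The constants $C_0,C_1,C_2$ are chosen large enough, in this order.

\begin{Rmq}\rm
The statistic $T_l$ is a version of the statistic of \cite{bno}, with the pooled second moment in place of the within-sample covariance and with sample splitting as in \cite{hsl}. Splitting also recenters the statistic. Recentering is needed: the statistic of \cite{bno} is nonnegative, so it cannot have the standard normal limit stated there. We use no result of that paper.
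\end{Rmq}

\subsection{Minimax separation}
Put
\[
\rho_k=\max_{1\le n\le k}\frac{\Gamma(n)}{(nk)^{1/4}},\qquad d_k=\max_{1\le n\le k}\frac{\disc(n)}{(nk)^{1/4}}.
\]

\begin{thm}\label{main}
Assume $(\mathscr A_1)$ and $(\mathscr A_2)$. For all $m\ge k\ge2$,
\[
\frac{c\,\rho_k}{\sqrt m}\le\varepsilon^*(k,m)\le CV(\log k)^2\frac{\rho_k}{\sqrt m}.
\]
Consequently, by \eqref{mnt},
\[
\frac{c}{\sqrt{V\log k}}\,\frac{d_k}{\sqrt m}\le\varepsilon^*(k,m)\le CV(\log k)^3\frac{d_k}{\sqrt m}.
\]
For $k$ larger than a constant, the upper bound is attained by the test of Section \ref{test}.
\end{thm}

The second theorem covers small samples and arbitrary classes. Define $\varepsilon^*_{\rm b}(k,m)$ like $\varepsilon^*(k,m)$, but require power only against alternatives with $P_j\le2\Pb$ for all $j$. Thus $\varepsilon^*_{\rm b}\le\varepsilon^*$.

Let $P$ be a finitely supported probability, and let $u$ be a random function on its support with the same law as $-u$. Let $u'$ be an independent copy of $u$. We call $(P,u)$ \emph{admissible} if
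\[
Pu=0,\qquad|u|\le1,\qquad Pu^2\le\frac1m,\qquad\E\big(P(uu')\big)^2\le\frac1{km^2}.
\]
The last expectation equals $\|\E\,u\otimes u\|_{HS}^2$, computed in $L^2(P)$. Set
\[
\Lambda=\Lambda(k,m)=\sup\big\{\E\|uP\|_\F:(P,u)\text{ admissible}\big\}.
\]
This optimization problem is dual to the choice of a kernel; see Lemma \ref{dual}.

\begin{thm}\label{all}
Assume $(\mathscr A_1)$, and put $V=\infty$ if $(\mathscr A_2)$ fails. For all $k\ge2$ and $m\ge C\log k$,
\[
c\,\Lambda(k,m)\le\varepsilon^*_{\rm b}(k,m)\le C\min\big\{\sqrt m,\ V\log(km)\big\}\,\Lambda(k,m).
\]
The bound $C\sqrt m\,\Lambda$ is attained by the single quadratic statistic \eqref{T}, whose positive semi-definite kernel is computed from the pooled observations. If the sample sizes are independent Poisson variables with mean $m$, the same conclusions hold for every $m\ge1$.
\end{thm}

For a class of VC type, this gives the rate up to one logarithm for all $m\ge C\log k$. For an arbitrary class, a kernel test is optimal up to a factor $\sqrt{\log k}$ when $m$ is of order $\log k$, and up to a constant for Poisson sample sizes with bounded mean.

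\begin{Rmq}\rm
We do not determine the exact logarithmic factors, nor $\varepsilon^*$ for unrestricted alternatives when $m<k$. Theorem \ref{all} also leaves a gap when $m$ is large and $(\mathscr A_2)$ fails.
\end{Rmq}

\subsection{Computation of the test statistic}
The constraints on $K$ in Section \ref{test} form a semidefinite feasibility problem of order less than $k$. Any fixed measurable rule for solving it may replace the enumeration. For a class of sets of VC dimension $d$ there are at most $(n+1)^d$ distinct vectors $y_f$, and \eqref{mom} involves only the traces of $\F$ on the data. The remaining steps are operations on matrices of order less than $k$.

The function $\Gamma$ need not be known exactly. The proof of the upper bound applies unchanged to any nondecreasing majorant of $\Gamma$, used both in the test and in $\rho_k$. We have not tuned the constants for practical use.

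\section{Power comparison}
\noindent We first combine Theorem \ref{main} with known discrepancy bounds. Here $\approx$ and $\lessapprox$ hide constants and powers of $\log k$ that depend on the class and on $\alpha$.

\begin{cor}\label{ex}
Let $\X=\R^d$ and $m\ge k\ge2$.
\begin{enumerate}
\item[(i)] For lower orthants (the Kolmogorov distance) and for axis-parallel boxes, $\varepsilon^*\approx m^{-1/2}k^{-1/4}$ in every dimension $d\ge1$.
\item[(ii)] For $d\ge2$ and every class of semialgebraic sets of bounded description complexity, $\varepsilon^*\lessapprox m^{-1/2}k^{-1/(2d)}$.
\item[(iii)] For $d\ge2$ and for half-spaces, balls, ellipsoids, or polyhedra with a bounded number of facets, $\varepsilon^*\approx m^{-1/2}k^{-1/(2d)}$.
\end{enumerate}
\end{cor}

Indeed, in case (i) one has $1\le\disc(n)=O(\log^{d+1/2}(2n))$; see \cite{mnt}. In case (ii) the dual shatter function is $O(n^d)$, so $\disc(n)=O(n^{1/2-1/(2d)}\sqrt{\log(2n)})$ by \cite{mww}. The classes in (iii) realize all traces of half-spaces on finite sets, and half-spaces have discrepancy at least of order $n^{1/2-1/(2d)}$ \cite{alex}. The book \cite{mat} presents the last two results.

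So the VC dimension does not determine the rate. Planar polygons with a hundred sides, and boxes in $\R^{100}$, both have the exponent $1/4$. Half-spaces in $\R^3$ have only $1/6$.

Theorem \ref{all} also applies outside the VC setting. As an illustration, we evaluate $\Lambda$ for the Wasserstein distance on an arbitrary compact metric space.

\begin{prop}\label{wass}
Let $\X$ be compact with diameter $1$, and let $\F$ be uniformly dense in the set of $1$-Lipschitz functions from $\X$ to $[0,1]$. Let $e_n$ be the least radius for which $n$ closed balls cover $\X$, and put $E_k=\max_{n\le k}e_n(n/k)^{1/4}$. Then
\[
cE_k/\sqrt m\le\Lambda(k,m)\le C(\log k)E_k/\sqrt m.
\]
\end{prop}

Finally we return to the real line. Let $\widehat F_j$ be the empirical distribution function of sample $j$, and let $\widehat F$ be the average of these functions. The $k$-sample Kolmogorov--Smirnov test \cite{kiefer} rejects for large values of $\sup_t\sum_jm(\widehat F_j(t)-\widehat F(t))^2$.

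\begin{prop}\label{ks}
Let $\F$ be the class of lower half-lines. Let $k\to\infty$, with $m=m(k)$ arbitrary. There are alternatives with $H\ge c/\sqrt m$ against which the Kolmogorov--Smirnov test of level $\alpha$ has power at most $\alpha+o(1)$.
\end{prop}

For $m\ge k$, Corollary \ref{ex}(i) shows that the test of Section \ref{test} detects heterogeneity smaller than this by a factor $k^{1/4-o(1)}$, and that no test improves on this exponent.

\section{Proofs}
\subsection{Preliminary results}
\noindent The first lemma turns kernels on finite sets into linear predictors on the whole space. Passing from $n$ given points to a new point by exchangeability is the device of \cite{hlw}. We combine it with the usual leave-one-out formula of ridge regression.

\begin{lem}\label{loo}
One has $|a_n(z,x)|\le1$. For every $f\in\F$, the residual $r(z,x)=f(x)-\ip{a_n(z,x)}{(f(z_i))_i}$ satisfies $|r|\le3\Gamma(n)$. If $Z_1,\dots,Z_{n-1},X$ are i.i.d., then $\E\,r(Z,X)^2\le8\Gamma(n)^2/n$.
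\end{lem}
\noindent\textit{Proof.} Fix an $n$-tuple and let $M$ be as in \eqref{M}. Then $0\preceq M\preceq I$ and $M_{ii}\ge1/(M^{-1})_{ii}\ge1/2$. Hence
\[
\sum_{i'\ne i}\frac{M_{ii'}^2}{M_{ii}^2}=\frac{(M^2)_{ii}}{M_{ii}^2}-1\le\frac1{M_{ii}}-1\le1.
\]
The residual corresponding to position $i$ is $r_i=(My_f)_i/M_{ii}$, and
\[
\sum_ir_i^2\le4|My_f|^2\le4y_f^TMy_f\le8\Gamma(n)^2y_f^TK^{-1}y_f\le8\Gamma(n)^2.
\]
Inserting $X$ into $Z$ at any fixed position produces an i.i.d. tuple. All three claims follow by averaging over the position and using convexity. \hfill$\Box$

\medskip
The next lemma treats one Fisher test. The statistic $U$ catches the alternatives under which the variance of $T$ is too large.

\begin{lem}\label{fisher}
Let $\phi$ be a fixed feature map with $\sup|\phi|^2\le b\kappa$ and $\max_jP_j|\phi|^2\le\kappa$. Let $\sigma=\sqrt{k\kappa}+\kappa$ and $\eta\in(0,1)$. Define $T,U$ from $\phi$ as in \eqref{TU}, and reject if $T>8\sigma/\eta$ or $U>8\sigma^2/\eta$.
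\begin{enumerate}
\item[(i)] Under $\mathscr H_0$, if $\|\Pb\phi\phi^T\|_{HS}^2\le\kappa$, the probability of rejection is at most $\eta$.
\item[(ii)] If $B:=b\sum_j|P_j\phi-\Pb\phi|^2\ge C\sigma/\eta$, the probability of rejection is at least $1-\alpha/4$.
\end{enumerate}
\end{lem}
\noindent\textit{Proof.} Let $W_j$ be the covariance of $\phi$ under $P_j$, so that $\tr W_j\le\kappa$, and let $\tau=\sum_j\|W_j\|_{HS}^2$. Put $\widetilde B=\sum_j|\sqrt bP_j\phi-\bar\xi|^2$. The mean minimizes a sum of squared distances, so $\widetilde B\ge B$. By independence of the blocks,
\begin{equation}\label{moms}
\E(T\mid\bar\xi)=\widetilde B,\qquad\operatorname{Var}(T\mid\bar\xi)\le\tau+2\kappa\widetilde B,\qquad\E U=4\tau.
\end{equation}
In case (i), $\tau\le k\kappa$ and $\E\widetilde B=\tr W_1\le\kappa$. Thus $\E|T|\le3\sigma$ and $\E U\le4\sigma^2$, and Markov's inequality gives the claim.

For (ii), the vector $D=\xi_{j1}-\xi_{j2}$ is a sum of $b$ i.i.d. centered vectors $D_i$ with $|D_i|^2\le4\kappa$. Its covariance $S=2W_j$ has trace at most $2\kappa$. Expanding the fourth moment gives, for every vector $v$,
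\[
\E|D|^2\ip vD^2\le\sum_i\E|D_i|^2\ip v{D_i}^2+(\tr S)\ip v{Sv}+2|Sv|^2\le10\kappa\,\E\ip vD^2.
\]
Apply this to $D$ and then to its independent copy $D'=\xi_{j3}-\xi_{j4}$. We get
\[
\E\ip D{D'}^4\le\E|D|^2|D'|^2\ip D{D'}^2\le100\kappa^2\,\E\ip D{D'}^2,
\]
so $\operatorname{Var}U\le400\kappa^2\tau$.

If $\tau\ge400\sigma^2/(\alpha\eta)$, Chebyshev's inequality gives $U\ge2\tau>8\sigma^2/\eta$ except with probability $100\kappa^2/\tau\le\alpha/4$. Otherwise, by \eqref{moms}, the conditional probability that $T<\widetilde B/2$ is at most $4\tau/B^2+8\kappa/B$. For $C$ large this is at most $\alpha/4$, and $\widetilde B/2>8\sigma/\eta$. \hfill$\Box$

\medskip
The lower bounds use the second moment method \cite{is}.

\begin{lem}\label{low}
Under $(\mathscr A_1)$, for all $k\ge2$ and $m\ge1$,
\begin{equation}\label{range}
\tfrac14m^{-1/2}k^{-1/4}\le\Lambda\le m^{-1/2},
\end{equation}
and $\varepsilon^*_{\rm b}(k,m)\ge c\Lambda$, for fixed or Poisson sample sizes.
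\end{lem}
\noindent\textit{Proof.} For an admissible pair, $\|uP\|_\F\le(Pu^2)^{1/2}\le m^{-1/2}$. For the other inequality, take $f,x,y$ with $f(x)-f(y)\ge1/2$ and let $P$ be uniform on $\{x,y\}$. With a random sign, $u=\pm m^{-1/2}k^{-1/4}(\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}})$ is admissible, and $\|uP\|_\F\ge m^{-1/2}k^{-1/4}/4$ surely. This proves \eqref{range}.

Now take any admissible pair and independent copies $u_j$ of $u$. Set $P_j=(1+u_j/3)P$ for $j\le k'=\lfloor k/2\rfloor$, and $P_j=P$ for $j>k'$. Then $P_j\le2\Pb$. Put $t=P(uu')/9$, so that $\E t=0$ and $|mt|\le1/9$. For $j\le k'$, the second moment of the averaged likelihood ratio of sample $j$ is $\E(1+t)^m$, or $\E e^{mt}$ in the Poisson case. Both are at most
\[
1+m^2\E t^2\le1+\frac1{81k}.
\]
The $\chi^2$ divergence between the mixture and the null law is therefore at most $e^{1/162}-1<0.01$, and their total variation distance is at most $0.05$.

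Pairing $j$ with $k'+j$ and using the triangle inequality,
\[
H\ge\frac1k\sum_{j=1}^k\|P_j-\Pb\|_\F\ge\frac1{3k}\sum_{j\le k'}\|u_jP\|_\F.
\]
Choose the pair with $\E\|uP\|_\F\ge\Lambda/2$. The terms of the last sum lie in $[0,m^{-1/2}]$. By \eqref{range}, the variance of the sum divided by its squared mean is at most $8k^{1/4}/k'$. So, for $k$ larger than a constant, $H\ge c\Lambda$ with probability at least $0.9$. For the remaining $k$, the two-point pair gives $H\ge cm^{-1/2}\ge c\Lambda$ surely.

A test with power $1-\alpha$ on $\{H\ge c\Lambda\}$ would reject with probability at least $0.9\times0.75$ under the mixture. A test of level $\alpha$ does so with probability at most $0.3$. \hfill$\Box$

\medskip
We next build admissible pairs from the dual description of $\gamma_2$. That description is used in a similar spirit for lower bounds in differential privacy \cite{enu}.

\begin{lem}\label{gam}
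Under $(\mathscr A_1)$, if $m\ge k$ then $\Lambda\ge c\rho_k/\sqrt m$.
\end{lem}
\noindent\textit{Proof.} Let $n\le k$ attain the maximum in $\rho_k$, and write $\Gamma=\Gamma(n)$. If $\Gamma<10$, the claim follows from \eqref{range}. Otherwise take a finite matrix $(f(x_i))$ on at most $n$ distinct points with $\gamma_2\ge\Gamma/2$, and take optimal $\pi,p$ in (F1). Let $P$ be the average of $p$ and the uniform law on these points, and let $\|\cdot\|$ be the norm of $L^2(P)$.

Replacing $p$ by $P\ge p/2$ divides the sum of the singular values by at most $\sqrt2$. Subtracting $Pf$ from row $f$ is a perturbation of rank one and norm at most $1$. So, for $f$ in the support of $\pi$, we have a singular value decomposition
\[
f(x)-Pf=\sum_is_i\,q_i(f)\,\varphi_i(x),\qquad\sum_is_i\ge\frac{\Gamma}{2\sqrt2}-1\ge\frac\Gamma4.
\]
It has at most $n$ terms, the $q_i$ are orthonormal in $L^2(\pi)$, and the $\varphi_i$ are orthonormal and centered in $L^2(P)$. Put $u_f=\sum_iq_i(f)\varphi_i$. Then $\Pi=\E_\pi u_f\otimes u_f$ is a projection of rank at most $n$, and $\E_\pi P(u_ff)=\sum_is_i$.

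Some $u_f$ may have large norm, so we change the measure. Let $\omega_f=\max(\|u_f\|,\sqrt n)$ and $\bar\omega=\E_\pi\omega_f$. Since $\E_\pi\|u_f\|^2\le n$, we have $\sqrt n\le\bar\omega\le2\sqrt n$. Draw $f$ with probability $\pi_f\omega_f/\bar\omega$ and set, with an independent random sign,
\[
u=\pm\theta\,u_f/\omega_f,\qquad\theta^2=\frac{1}{2m}\sqrt{n/k}.
\]
Then $Pu=0$ and $Pu^2\le\theta^2\le1/m$. Each atom of $P$ has mass at least $1/(2n)$, so $u^2\le2n\theta^2\le n/m\le1$. Moreover
\[
\E\,u\otimes u=\theta^2\,\E_\pi\frac{u_f\otimes u_f}{\omega_f\bar\omega}\preceq\frac{\theta^2}n\Pi,
\]
so $\|\E\,u\otimes u\|_{HS}^2\le\theta^4/n\le1/(km^2)$. Thus $(P,u)$ is admissible, and
\[
\E\|uP\|_\F\ge\frac\theta{\bar\omega}\sum_is_i\ge\frac{\theta\,\Gamma}{8\sqrt n}\ge\frac{c\,\rho_k}{\sqrt m}.
\]
\hfill$\Box$

\medskip
The last lemma produces the kernel of Theorem \ref{all}. For the general idea of obtaining tests by convex duality, see \cite{jn}.

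\begin{lem}\label{dual}
Assume $(\mathscr A_1)$. Let $P$ be a finitely supported probability and put $s=m\sqrt k$. There is a positive semi-definite operator $K$ on $L^2(P)$, with $\|K\|_{HS}\le1$ and $\tr K\le\sqrt k$, such that each $f\in\F$ can be written on the support of $P$ as
\[
f=\beta+K^{1/2}v+r+h.
\]
Here $\beta$ is a number with $|\beta|\le C$ and, in the norms of $L^p(P)$,
\[
\|v\|_2\le2\Lambda\sqrt s,\qquad\|r\|_2\le4\Lambda\sqrt m,\qquad\|r\|_\infty\le\Lambda m,\qquad\|h\|_1\le18\Lambda.
\]
\end{lem}
\noindent\textit{Proof.} Let $\mathcal U=\{u:Pu=0,\ |u|\le1,\ Pu^2\le1/m\}$. For a law $\pi$ on $\mathcal U$, put $S_\pi=\E_\pi u\otimes u$. Multiplying $u$ by a random sign and by $\min\{1,(s\|S_\pi\|_{HS})^{-1/2}\}$ makes it admissible. Hence
\[
\E_\pi\|uP\|_\F\le\Lambda(1+s\|S_\pi\|_{HS})=\max_{K_0}\E_\pi\,\Lambda(1+s\ip u{K_0u}),
\]
where $K_0$ ranges over the positive semi-definite operators that vanish on constants and satisfy $\|K_0\|_{HS}\le1$. Both $\pi$ and $K_0$ range over compact convex sets, and the expectations are continuous and affine in each. The minimax theorem gives a single $K_0$ such that
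\[
\|uP\|_\F\le\Lambda(1+s\ip u{K_0u})\qquad\text{for all }u\in\mathcal U.
\]
By homogeneity, for all $f\in\F$ and all centered $u$,
\[
|P(uf)|\le2\Lambda\max\big\{\|u\|_\infty,\ \sqrt m\|u\|_2,\ \sqrt s\|K_0^{1/2}u\|_2\big\}.
\]
Apply the Hahn--Banach theorem to the functional $(u,u,K_0^{1/2}u)\mapsto P(uf)$. It gives $f=\beta+K_0^{1/2}v+r+h$ with
\[
\|h\|_1+\|r\|_2/\sqrt m+\|v\|_2/\sqrt s\le2\Lambda.
\]
Integrating and using \eqref{range} shows that $|\beta|\le C$.

Let $K$ be obtained from $K_0$ by setting the eigenvalues below $k^{-1/2}$ to zero. Then $\tr K\le\sqrt k\,\|K\|_{HS}^2\le\sqrt k$. The discarded part of $K_0^{1/2}v$ has norm at most $k^{-1/4}\|v\|_2\le2\Lambda\sqrt m$, and we add it to $r$. Finally we move $r\mathbf 1_{\{|r|>\Lambda m\}}$ from $r$ to $h$. Its $L^1$ norm is at most $\|r\|_2^2/(\Lambda m)\le16\Lambda$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}
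The lower bound follows from Lemmas \ref{low} and \ref{gam}. For $k$ below a constant, apply (F3) with $\sigma=1$ to each whole sample and compare the empirical measures in $\|\cdot\|_\F$. This gives $\varepsilon^*\le C\sqrt{V/m}$, which suffices because $\rho_k\ge k^{-1/4}$. So let $k$ be large, and consider the test of Section \ref{test}. We have $N_l\le b$, $N_l\le k$ and $b\ge N_L>k/14$. Steps 1 and 2 hold for arbitrary $P_1,\dots,P_k$.

\medskip
\noindent\textit{Step 1: the regularized operators.} Write $\gamma=C_0\ell w_l$ and $\Sigma_l=\Pb\psi_l\psi_l^T$. Lemma \ref{loo} gives $|\psi_l|^2\le4N_l$, and $w_l\ge1/N_l$. So, for $C_0\ge4$,
\begin{equation}\label{sup}
|\phi_l|^2\le\frac{|\psi_l|^2}{\gamma}\le\frac{4N_l^2}{C_0\ell}\le\frac{N_l^2}{\ell}.
\end{equation}
Conditionally on the $Z_i$, apply (F4) to the matrices
\[
(kb)^{-1}(\Sigma_l+\gamma I)^{-1/2}\big(\psi_l(X)\psi_l(X)^T+\gamma I\big)(\Sigma_l+\gamma I)^{-1/2},
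\]
where $X$ runs over the second blocks. Their expectations sum to $I$, and their norms are at most $1/(kb)+4/(C_0\ell)$. For $C_0$ and $k$ large, we obtain an event $\Omega_1$ of probability at least $1-1/k$ on which, for all $l$,
\begin{equation}\label{equiv}
\tfrac12(\Sigma_l+\gamma I)\preceq\widehat W_l+\gamma I\preceq2(\Sigma_l+\gamma I).
\end{equation}
On $\Omega_1$ we have $\Pb\phi_l\phi_l^T\preceq2I$, and therefore
\begin{equation}\label{trace}
\Pb|\phi_l|^2\le2N_l,\qquad\|\Pb\phi_l\phi_l^T\|_{HS}^2\le4N_l.
\end{equation}

\medskip
\noindent\textit{Step 2: the moment test.} Condition on the $Z_i$ and the second blocks. By Lemma \ref{loo} and \eqref{sup}, the functions in $\mathcal G$ are bounded by $1$. Let $Q_Z$ be the empirical measure of the $Z_i$. Since $|a^{(L)}|\le1$,
\[
\|r_f-r_{f'}\|_{L^2(Q)}\le\|f-f'\|_{L^2(Q)}+\sqrt k\,\|f-f'\|_{L^2(Q_Z)}.
\]
Applying $(\mathscr A_2)$ to $(Q+Q_Z)/2$, we see that $\mathcal G$ and the class of its squares have uniform covering numbers at most $(Ck^2/\delta)^V$. Use (F3) for each $j$, with $t=3\ell$ and $\sigma^2=2^{-i}$, $0\le i\le\lceil\log_2k\rceil$. We obtain an event $\Omega_2$ of conditional probability at least $1-1/k$ on which, for all $j$ and all $h\in\mathcal G$,
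\begin{equation}\label{dev}
|\Ph_jh-P_jh|\le C\bigg(\sqrt{\frac{\lambda P_jh^2}b}+\frac\lambda{\sqrt{kb}}\bigg),\qquad
|\Ph_jh^2-P_jh^2|\le\frac12P_jh^2+\frac{C\lambda}k.
\end{equation}
For the second inequality we used $P_jh^4\le P_jh^2$ and $b\ge k/14$.

Under $\mathscr H_0$, \eqref{dev} implies \eqref{mom} once $C_1$ is large. In general, \eqref{dev} and \eqref{mom} together imply that, for all $j$ and all $h\in\mathcal G$,
\begin{equation}\label{pop}
P_jh^2\le C\Big(\Pb h^2+\frac\lambda k\Big),\qquad
|P_jh-\Pb h|\le C\bigg(\sqrt{\frac{\lambda\Pb h^2}b}+\frac\lambda{\sqrt{kb}}\bigg).
\end{equation}
To see this, replace the empirical quantities in \eqref{mom} by population ones using \eqref{dev}, and average over $j'$. So, if \eqref{pop} fails, the moment test rejects on $\Omega_2$.

Suppose that $\Omega_1$ occurs and \eqref{pop} holds. Taking $h=\sqrt\ell|\phi_l|/N_l$ gives
\[
P_j|\phi_l|^2\le C(N_l+VN_l^2/k)\le\kappa_l
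\]
for $C_2$ large. Together with \eqref{sup} and \eqref{trace}, this shows that $\phi_l$ satisfies all the assumptions of Lemma \ref{fisher} with $\kappa=\kappa_l$. Under $\mathscr H_0$, \eqref{pop} is trivially true. Hence the level of the whole test is at most $2/k+L\eta\le\alpha$.

\medskip
\noindent\textit{Step 3: the witnesses.} Fix an alternative. For each $j$ choose a nonrandom $f_j\in\F$ such that
\[
D_j:=|P_jf_j-\Pb f_j|\ge\tfrac12\|P_j-\Pb\|_\F.
\]
With $g_{jl}=f_j^{(l)}-f_j^{(l-1)}$, we have
\begin{equation}\label{chain}
f_j=\sum_{l=1}^Lg_{jl}+r_{f_j}.
\end{equation}
Since $w_{l-1}\le2w_l$, Lemma \ref{loo} gives $\E\,\Pb g_{jl}^2\le48w_l$ and $\E\,\Pb r_{f_j}^2\le8w_L$. Call $j$ \emph{good} if
\[
\Pb g_{jl}^2\le C_3\ell w_l\quad\text{for all }l,\qquad\Pb r_{f_j}^2\le C_3\ell w_L.
\]
For $C_3$ large, Markov's inequality shows that each $j$ is good with probability at least $1-\alpha/8$. Apply Markov's inequality again, to the sum of $D_j^2$ over the indices that are not good. On an event $\Omega_3$ of probability at least $1-\alpha/4$, determined by the $Z_i$, we get
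\begin{equation}\label{good}
\frac1k\sum_{j\text{ good}}D_j^2\ge\frac1{2k}\sum_{j=1}^kD_j^2\ge\frac{H^2}8.
\end{equation}
Next, $g_{jl}=\ip y{\psi_l}$, where $y=N_l^{-1/2}(f_j(Z_i))_{i<N_l}$ has norm at most $1$. Thus $g_{jl}=\ip v{\phi_l}$ with $v=(\widehat W_l+\gamma I)^{1/2}y$, and $|v|^2\le2(\Pb g_{jl}^2+\gamma)$ by \eqref{equiv}. On $\Omega_1$, every good $j$ therefore satisfies
\begin{equation}\label{link}
(P_jg_{jl}-\Pb g_{jl})^2\le C\ell w_l\,|P_j\phi_l-\Pb\phi_l|^2.
\end{equation}

\medskip
\noindent\textit{Step 4: the power.} Condition on values of the $Z_i$ and of the second blocks in $\Omega_1\cap\Omega_3$. Put $B_l=b\sum_j|P_j\phi_l-\Pb\phi_l|^2$. If \eqref{pop} fails, the test rejects with probability at least $1-1/k$. If \eqref{pop} holds and some $B_l$ reaches the threshold of Lemma \ref{fisher}(ii), the test rejects with probability at least $1-\alpha/4$.

In the remaining case, \eqref{pop} holds and $B_l\le C\sigma_l/\eta\le CV\ell\sqrt{kN_l}$ for every $l$. Since $w_l\sqrt{N_l/k}\le\rho_k^2$, inequality \eqref{link} gives
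\[
\frac1k\sum_{j\text{ good}}(P_jg_{jl}-\Pb g_{jl})^2\le\frac{C\ell w_lB_l}{kb}\le\frac{CV\ell^2\rho_k^2}b.
\]
Also $\Gamma(N_L)^2/k\le w_L\le C\rho_k^2$. So, for good $j$, the second inequality of \eqref{pop} gives
\[
|P_jr_{f_j}-\Pb r_{f_j}|\le C\bigg(\sqrt{\frac{\lambda\ell w_L}b}+\frac{\lambda\,\Gamma(N_L)}{\sqrt{kb}}\bigg)\le\frac{CV\ell\rho_k}{\sqrt b}.
\]
By \eqref{chain}, \eqref{good} and Minkowski's inequality,
\[
H\le C\big(L\sqrt V\ell+V\ell\big)\frac{\rho_k}{\sqrt b}\le CV\ell^2\frac{\rho_k}{\sqrt m}.
\]
When $H$ exceeds this bound the remaining case cannot occur, and the power is at least $1-2/k-\alpha/2\ge1-\alpha$. \hfill$\Box$

\subsection{Proof of Theorem \ref{all}}
The lower bound is in Lemma \ref{low}. For the upper bound we may assume that $km$ is larger than a constant, by \eqref{range}.

\medskip
\noindent\textit{Step 1: random labels.} Put $n=\lfloor km/2\rfloor$. Draw independent uniform labels $Y_1,\dots,Y_n$ in $\{1,\dots,k\}$, and let $X_i$ be a fresh observation from sample $Y_i$. Some sample runs out with probability at most $ke^{-m/6}\le\alpha/4$. In the Poisson case, take instead $n$ of the labelled observations at random; this is possible except with probability $\alpha/4$. Up to this error, the pairs $(X_i,Y_i)$ are i.i.d.

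Put $u_j=dP_j/d\Pb-1$, so that $|u_j|\le1$. Given the $X_i$, the labels are independent, and $Y_i=j$ with probability $(1+u_j(X_i))/k$. Let $P$ be the empirical measure of the $X_i$. Take the operator $K$ and the decompositions of Lemma \ref{dual}. They may be chosen measurably, being points of nonempty compact sets defined by countably many constraints that are measurable in the data. Let $K_{ii'}$ be the value at $(X_i,X_{i'})$ of the integral kernel of $K$. Then
\[
n^{-2}\sum_{i,i'}K_{ii'}^2\le1,\qquad n^{-1}\sum_iK_{ii}\le\sqrt k.
\]
Steps 2 and 3 are conditional on the $X_i$.

\medskip
\noindent\textit{Step 2: the kernel statistic.} Define
\begin{equation}\label{T}
T=\frac1{n^2}\sum_{i\ne i'}K_{ii'}\big(k\mathbf 1_{\{Y_i=Y_{i'}\}}-1\big).
\end{equation}
The bracket equals $\ip{y_i}{y_{i'}}$, where $y_i=\sqrt k\,(\mathbf 1_{\{Y_i=j\}}-1/k)_{j\le k}$. The vector $y_i$ has mean $\mu_i=k^{-1/2}(u_j(X_i))_{j\le k}$, with $|\mu_i|\le1$, and covariance at most $2I$. Put
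\[
B=\frac1{n^2}\sum_{i,i'}K_{ii'}\ip{\mu_i}{\mu_{i'}}=\frac1k\sum_j\ip{u_j}{Ku_j}_{L^2(P)}.
\]
Then $B-\sqrt k/n\le\E T\le B$. Separating the quadratic and linear terms in the $y_i-\mu_i$, and using $K^2\preceq K$, we get
\[
\operatorname{Var}T\le\frac{8k}{n^4}\sum_{i\ne i'}K_{ii'}^2+\frac8{n^4}\sum_i\Big|\sum_{i'\ne i}K_{ii'}\mu_{i'}\Big|^2\le\frac{8k}{n^2}+\frac{16B}n+\frac{16}{n^2}.
\]
Under $\mathscr H_0$ we have $B=0$. Also $\sqrt k/n$ is of order $1/s$, where $s=m\sqrt k$. By Chebyshev's inequality, there are constants $C,C'$ such that the test $T>C/s$ has level $\alpha/4$, and has power at least $1-\alpha/4$ when $B\ge C'/s$.

\medskip
\noindent\textit{Step 3: the residuals.} Every residual $r$ in Lemma \ref{dual} satisfies $|P(u_jr)|\le4\Lambda\sqrt m$. If $z:=V\log(km)\ge\sqrt m$ we need nothing more, and we put $\F_0=\F$.

Otherwise let $\F_0\subset\F$ be a $\Lambda$-net for $L^2(P)$. By $(\mathscr A_2)$ and \eqref{range}, we can take $\log|\F_0|\le Cz$. For each $j$ and each residual $r$ of a function in $\F_0$, consider
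\[
R_{j,r}=\frac1n\sum_ir(X_i)\big(k\mathbf 1_{\{Y_i=j\}}-1\big).
\]
Its mean is $P(u_jr)$, its variance is at most $2k\|r\|_2^2/n\le C\Lambda^2$, and its summands are bounded by $k\Lambda m/n\le3\Lambda$. By Bernstein's inequality, with probability at least $1-\alpha/4$ all the $R_{j,r}$ are within $Cz\Lambda$ of their means. We also reject if $\max|R_{j,r}|>Cz\Lambda$. This test has level $\alpha/4$, and has power at least $1-\alpha/4$ if some $|P(u_jr)|$ exceeds $2Cz\Lambda$.

\medskip
\noindent\textit{Step 4: conclusion.} The total level is at most $\alpha$. Fix an alternative, and choose nonrandom $f_j\in\F$ with $|\Pb(u_jf_j)|\ge\|P_j-\Pb\|_\F/2$. The variable
\[
\frac1k\sum_j\Big[\big(P(u_jf_j)-\Pb(u_jf_j)\big)^2+(Pu_j)^2\Big]
\]
has expectation at most $2/n\le C\Lambda^2$. So, for a larger $C$, it is at most $C\Lambda^2$ with probability at least $1-\alpha/4$. Condition on values of the $X_i$ for which this holds.

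Replace $f_j$ by an element of $\F_0$ within distance $\Lambda$, and decompose that element by Lemma \ref{dual}, with residual $r_j$. This gives
\[
|P(u_jf_j)|\le C|Pu_j|+2\Lambda\sqrt{s\ip{u_j}{Ku_j}}+|P(u_jr_j)|+19\Lambda.
\]
Taking root mean squares over $j$,
\[
H\le C\Big(\Lambda+\Lambda\sqrt{sB}+\max_j|P(u_jr_j)|\Big).
\]
If $H\ge C\min(\sqrt m,z)\Lambda$ with $C$ large, then either $B\ge C'/s$, or $z<\sqrt m$ and the power condition of Step 3 holds. The probability of not rejecting is therefore at most $3\alpha/4$. If $H\ge C\sqrt m\,\Lambda$, then $B\ge C'/s$ necessarily, so \eqref{T} alone suffices. \hfill$\Box$

\subsection{Proofs of Propositions \ref{wass} and \ref{ks}}
\noindent\textit{Proposition \ref{wass}.} Fix $n\le k$ with $e_n>0$, and put $n'=2\lceil n/2\rceil\le n+1$. A greedy choice gives $n'$ points at mutual distances at least $e_n$. Let $P$ be uniform on them and group them in pairs. Independently on each pair, let $u$ take the values $(\theta,-\theta)$ or $(-\theta,\theta)$ with equal probability, where $\theta^2=m^{-1}\sqrt{n'/(2k)}$. Then $\E(P(uu'))^2=2\theta^4/n'$, so $(P,u)$ is admissible. The function $\min\{e_n,\operatorname{dist}(\cdot,\{u<0\})\}$ shows that $\|uP\|_\F\ge\theta e_n/2$. This is the lower bound.

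For the upper bound, let $2^J\le k<2^{J+1}$. Let $\pi_l$ send each point to a nearest center of an optimal covering by $2^l$ balls. The functions $f\circ\pi_l-f\circ\pi_{l-1}$ are bounded by $2e_{2^{l-1}}$ and lie in a space of dimension at most $2^{l+1}$. For an admissible pair, the projection $\Pi_l$ onto this space satisfies
\[
\E\|\Pi_lu\|_2^2=\tr(\Pi_l\,\E\,u\otimes u)\le m^{-1}\sqrt{2^{l+1}/k}.
\]
So each level contributes at most $CE_k/\sqrt m$ to $\E\|uP\|_\F$. The constant $f\circ\pi_0$ contributes nothing, and $f-f\circ\pi_J$ contributes at most $e_{2^J}/\sqrt m\le CE_k/\sqrt m$. \hfill$\Box$

\medskip
\noindent\textit{Proposition \ref{ks}.} Let $a=1/200$, and give $P_j$ the density
\[
1+(-1)^jm^{-1/2}\big(\mathbf 1_{[0,a/2]}-\mathbf 1_{(a/2,a]}\big)
\]
on $[0,1]$. Consecutive $P_j$ are at Kolmogorov distance $a/\sqrt m$, so $H\ge a/(3\sqrt m)$. Let $D^-$ and $D^+$ be the suprema over $t<a$ and over $t\ge a$ in the statistic. The variable $D^+$ has the same law as under the uniform null distribution.

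We have $D^-\le\sum_j\zeta_j$, where $\zeta_j=m\sup_{0\le t\le a}(\widehat F_j(t)-t)^2$. For a uniform empirical distribution function $\widehat G$, the process $(\widehat G(t)-t)/(1-t)$ is a martingale. The quantile transformation and Doob's inequality therefore give
\[
\E\zeta_j\le\frac{8a}{1-a}+\frac{a^2}2<\frac1{16}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\zeta_j^2\le C$. So $D^-\le k/8$ with probability tending to one.

On the other hand, the variables $\sqrt m(\widehat F_j(1/2)-1/2)$ are i.i.d. and centered, with variance $1/4$ and bounded fourth moment. Hence $D^+\ge k/4+o_P(k)$. The statistic thus equals $D^+$ with probability tending to one, and $D^+$ exceeds the critical value with probability at most $\alpha$. \hfill$\Box$

\end{document}
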